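# Adaptive gradient methods learn square waves: a log log law for their robustness difference from gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam, RMSProp and sign gradient descent (signGD) can place weight on frequencies that are absent from the training data, which makes their solutions less robust than that of gradient descent (GD). Ma, Pan and Farahmand (2023) analyzed this effect for signGD with three-dimensional inputs. We ask what function is learned on the absent frequencies when the dimension is large.

We consider least squares regression on high-resolution signals with frequencies $0,\dots,K$ and a rapidly decaying spectrum, such as Gaussian-blurred noise. In the small-step limit, all three methods expand the target in the square waves $\operatorname{sign}(\cos k\theta)$, up to an error that we bound. The weights at the irrelevant frequencies are then given by a linear formula involving the Möbius function.

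We use this formula to show that the worst-case ratio of the adversarial risk to that of GD is $\Theta(\log\log K)$. For random targets, the ratio converges to an explicit constant $\kappa>1.15$, which depends on neither the spectrum nor the momentum parameters. The main analytic step determines the order of the partial sum projections of the square-wave system. Known bounds on GCD sums give $O((\log\log K)^4)$ for their squared norm, and we prove $\Theta(\log\log K)$.

## 1 Introduction

Adaptive gradient methods such as Adam (Kingma & Ba, 2015) and RMSProp (Tieleman & Hinton, 2012) rescale the gradient one coordinate at a time. Their updates can therefore leave the span of the data. The training loss does not register this movement, but an adversary can exploit it.

Ma et al. (2023) studied this mechanism in the frequency domain. They observed that networks trained by adaptive methods are sensitive to frequencies that are irrelevant to the task. They also proposed a regression model in which some discrete cosine transform (DCT) coefficients of the input vanish. For three input dimensions, an enumeration of sign patterns shows that signGD acquires weight at the one irrelevant frequency, while GD does not.

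In high dimension, the irrelevant weights form a whole function. Does this function have a structure, and can it be predicted from the target? For rapidly decaying spectra we show that it can, and that it is governed by divisibility among the frequencies.

### 1.1 The Weights Learned at Irrelevant Frequencies

Take the target $\cos\theta$, a fine grid, and well-separated input variances. GD returns $\cos\theta$. If the data contain the frequencies $0,1,2$, our results show that the adaptive methods return

$$\cos\theta-\tfrac13\cos3\theta+\tfrac15\cos5\theta-\tfrac17\cos7\theta+\tfrac19\cos9\theta-\cdots .$$

This solution has $\pi^2/8$ times the adversarial risk of GD. If frequency $3$ is also present in the data, they return

$$\cos\theta+\tfrac15\cos5\theta-\tfrac17\cos7\theta-\tfrac1{11}\cos11\theta+\cdots ,$$

and the factor becomes $\pi^2/9$. Correcting frequency $3$ has also removed $9,15,21,\dots$, although the loss sees none of them. Training acts on the harmonics like a sieve.

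### 1.2 Contributions

- We identify the solution of signGD, RMSProp and Adam as the square-wave expansion $T_Kw^*$ of the target $w^*$. The error is controlled by the largest single DCT coefficient of the target (Sec. 4).
- We prove that $\|T_K\|^2=\Theta(\log\log K)$ (Sec. 5).
- We deduce that the worst-case adversarial risk ratio is $\Theta(\log\log K)$ for every fixed rapidly decaying spectrum, and we find its exact limit for random targets (Sec. 5).

## 2 Background

### 2.1 Adaptive Gradient Algorithms and Their Implicit Bias

Let $g(n)$ be the negative gradient at iteration $n$. We consider the coordinate-wise updates

$$
\begin{aligned}
m(n)&=\beta_1m(n-1)+(1-\beta_1)g(n),\\
v(n)&=\beta_2v(n-1)+(1-\beta_2)g(n)^2,\\
w(n+1)&=w(n)+\eta\,\frac{m(n)}{\sqrt{v(n)}+\epsilon_0},
\end{aligned}\tag{1}
$$

with $m(-1)=v(-1)=0$ and $0/0=0$, with or without bias correction. We assume either $\beta_1^2<\beta_2<1$, which covers RMSProp and the default Adam, or $\beta_1=\beta_2=0$, which covers signGD. By Cauchy–Schwarz, each coordinate moves by at most $B\eta$ per step. Here $B=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$ in the first case and $B=1$ in the second. The relation between these methods and sign descent was developed by Balles & Hennig (2018) and Ma, Wu & E (2022).

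In separable classification, the bias of Adam is described by an $\ell_\infty$ margin (Zhang et al., 2024). In regression, steepest descent need not reach a minimum-norm solution (Gunasekar et al., 2018). Closed forms are known when the iterates stay on the line spanned by one sign vector (Wilson et al., 2017; Qu et al., 2026). Other recent work describes the features learned on Gaussian mixtures (Vasudeva et al., 2025; DePavia et al., 2025) or the decay of the loss (Kunstner & Bach, 2025; Kim et al., 2026). The closest result to ours is the three-dimensional analysis of Ma et al. (2023), whose model and risks we adopt.

### 2.2 Cosine and Square-Wave Representations of Signals

On $[0,\pi]$, let $\psi_0=1$ and $\psi_k(\theta)=\sqrt2\cos k\theta$. We write $\langle\cdot,\cdot\rangle_\circ$ and $\|\cdot\|_\circ$ for the inner product and norm of $L^2(d\theta/\pi)$.

A function defines a vector in $\mathbb R^d$ by sampling at $\theta_i=\pi(i+\frac12)/d$ for $0\le i<d$. For vectors we use

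$$\langle a,b\rangle=\frac1d\sum_ia_ib_i,\qquad \|a\|^2=\langle a,a\rangle,\qquad \|a\|_1=\frac1d\sum_i|a_i|.$$

The sampled $\psi_0,\dots,\psi_{d-1}$ form the orthonormal DCT basis, and we write $\tilde w_k=\langle w,\psi_k\rangle$.

The square waves are $q_k=\operatorname{sign}\psi_k$. Thus $q_0=\psi_0$, and for $k\ge1$,

$$q_k=\alpha\sum_{n\ge1}\frac{\chi(n)}n\psi_{nk},\qquad \alpha=\frac{2\sqrt2}\pi.\tag{2}$$

Here $\chi$ is the completely multiplicative function equal to $1,0,-1,0$ at $n\equiv1,2,3,0\pmod4$.

Expansions in dilates of one function, and their inversion by the Möbius function $\mu$, are classical (Davenport, 1937; see the survey of Nikolski, 2026). Hedenmalm et al. (1997) characterized the Riesz bases among such systems. Codecà & Taddia (2002) showed that the analogous sawtooth expansion can fail in $L^2$. The Gram matrices are governed by GCD sums, whose maximal order on $K$ frequencies is $(\log\log K)^2$ (Gál, 1949; Hilberdink, 2009; Lewko & Radziwiłł, 2017). We know of no earlier determination of the order of the partial sum projections.

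## 3 A Claim on How Adaptive Methods Fill Irrelevant Frequencies

**Claim 3.1.** *When the spectrum decays rapidly, adaptive methods fit the relevant frequencies in increasing order, using one square wave for each. The irrelevant weights are the harmonics of these square waves that fall outside the band of the data.*

This section explains the claim and computes its prediction. Theorem 4.4 gives the precise statement.

### 3.1 Observation I: A Square Wave Does Not Disturb Lower Frequencies

Among velocities bounded by $1$ at every point, $q_j$ increases the coefficient of $\psi_j$ fastest. By (2), it is also orthogonal to $\psi_0,\dots,\psi_{j-1}$, a fact familiar from best $L^1$ approximation by polynomials. The fastest way to fit frequency $j$ therefore preserves the frequencies that have already been fitted.

### 3.2 Observation II: Only Harmonics inside the Band Are Corrected

Fitting frequency $j$ alters the frequencies $3j,5j,\dots$. Those up to $K$ are corrected later by further square waves.

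Let $V_K=\operatorname{span}(\psi_0,\dots,\psi_K)$. For $f\in V_K$, define $T_Kf$ to be the unique combination of $q_0,\dots,q_K$ whose cosine coefficients at $0,\dots,K$ agree with those of $f$. Then $T_K\psi_0=\psi_0$. For $1\le k\le K$, Möbius inversion of (2) gives

$$T_K\psi_k=\frac1\alpha\sum_{a\le K/k}\frac{\mu(a)\chi(a)}a\,q_{ak}=\sum_{n\ge1}\frac{\chi(n)}n\,M(n,K/k)\,\psi_{nk},\tag{3}$$

where

$$M(n,x)=\sum_{a\mid n,\ a\le x}\mu(a).$$

The examples in Sec. 1.1 are the cases $k=1$ with $K=2$ and $K=3$.

## 4 Linear Regression Analysis in High Dimension

We state the results here and prove them in Appendix B.

### 4.1 Problem Setup

Let $1\le K<d$. The input is $X=\sum_{k=0}^K\sigma_k\xi_k\psi_k\in\mathbb R^d$, with $\sigma_k>0$ and independent standard Gaussians $\xi_k$. The label is $\langle w^*,X\rangle$ for a nonzero target $w^*\in V_K$. Frequencies above $K$ are irrelevant. The standard and adversarial risks are

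$$\mathcal R_s(w)=\frac12\sum_{k=0}^K\sigma_k^2(\tilde w^*_k-\tilde w_k)^2,\qquad \mathcal R_a(w)=\mathbb E\max_{\|\Delta x\|\le\epsilon}\frac12\big(\langle w,X+\Delta x\rangle-\langle w^*,X\rangle\big)^2 .$$

As Ma et al. (2023) note, $\mathcal R_a(w)=\epsilon^2\|w\|^2/2$ whenever $\mathcal R_s(w)=0$.

All methods start at zero and use the negative population gradient

$$g=\sum_{k=0}^K\sigma_k^2(\tilde w_k^*-\tilde w_k)\psi_k.$$

The update (1) acts on the $d$ spatial coordinates.

**Assumption 4.1.** The spectrum is the truncation of a fixed sequence $\sigma_0\ge\sigma_1\ge\dots>0$ with $k^{25}\sigma_{k+1}/\sigma_k\to0$.

The main example is $\sigma_k=e^{-sk^2}$ for any fixed $s>0$. This describes white noise after a Gaussian blur of any fixed width and a low-pass filter.

### 4.2 Analysis on the Learning Dynamics

#### 4.2.1 GD Dynamics

GD stays in $V_K$ and converges to $w^*$ for small step sizes. Hence every standard risk minimizer $w$ satisfies

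$$\frac{\mathcal R_a(w)}{\mathcal R_a(w^{\rm GD})}=\frac{\|w\|^2}{\|w^*\|^2}.\tag{4}$$

#### 4.2.2 SignGD, RMSProp and Adam Dynamics

The three methods can behave differently at coordinates where the gradient vanishes. We allow any bounded behavior there.

**Definition 4.2.** A *sign flow* is a Lipschitz curve $w(t)$ with $w(0)=0$ such that, for almost every $t$ and every $i$,

$$|\dot w_i|\le B,\qquad\text{and}\qquad \dot w_i=\operatorname{sign}g_i\ \text{ if } g_i\ne0.$$

An *adaptive solution* is the first point of a sign flow at which $\mathcal R_s=0$.

**Lemma 4.3.** *Every sign flow reaches $\mathcal R_s=0$ in finite time. Fix a problem and $\gamma>0$. For every sufficiently small tolerance $\tau>0$, and then for all sufficiently small $\eta>0$ and $\epsilon_0\ge0$, algorithm (1) reaches $\mathcal R_s\le\tau$. The first iterate that does so lies within $\gamma$ of an adaptive solution.*

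The following theorem holds for every adaptive solution, so it applies to all three methods.

**Theorem 4.4 (Square-wave law).**

*(a) Under Assumption 4.1 there are $K_0$ and $C$, depending only on $(\sigma_k)$ and $B$, with the following property. For $K\ge K_0$, $d\ge K^{12}$ and any target, every adaptive solution $w$ satisfies*

$$\|w-T_Kw^*\|\le C\sqrt{\log\log K}\,\max_k|\tilde w_k^*| .$$

*(b) Fix $K$ and $B$, and let $d\to\infty$ and $\max_{k<K}\sigma_{k+1}/\sigma_k\to0$. Then $\|w-T_Kw^*\|/\|w^*\|\to0$, uniformly over targets and adaptive solutions.*

If the coefficients of the target have comparable sizes, the relative error in (a) is $O(\sqrt{\log\log K/K})$. The output of these nonlinear algorithms is then asymptotically linear in the target. To leading order it depends on neither $\beta_1$, $\beta_2$ nor the values $\sigma_k$.

This mechanism does not appear in three dimensions. For $d=3$, the vector $q_1=(1,0,-1)$ is a multiple of $\psi_1$, so it has no irrelevant component. Accordingly, the excess ratio found by Ma et al. (2023) is $O(\sigma_1^4/\sigma_0^4)$ when the constant frequency dominates the initial gradient, and it vanishes as the variances separate. In high dimension the difference persists.

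## 5 Connecting the Adversarial Risk to the Arithmetic of Frequencies

By (4) and Theorem 4.4, the worst case is controlled by

$$\|T_K\|=\sup_{0\neq f\in V_K}\frac{\|T_Kf\|_\circ}{\|f\|_\circ}.$$

One can bound the Möbius inversion and the synthesis in (3) separately, using the GCD estimates of Sec. 2.2. This gives $\|T_K\|^2=O((\log\log K)^4)$. The true order is smaller.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $K\ge3$,*

$$c\log\log K\le\|T_K\|^2\le C\log\log K .$$

*The lower bound is attained by a function whose cosine coefficients lie in $\{0,\pm1\}$.*

The proof in Appendix C reduces $T_K$ to a Hilbert transform weighted by an Euler product. Its main step shows that this product cannot have a maximal peak and a maximal trough close together.

**Theorem 5.2 (Robustness difference).** *Suppose that Assumption 4.1 holds, $K$ is sufficiently large and $d\ge K^{12}$. Write $\Gamma(w)=\mathcal R_a(w)/\mathcal R_a(w^{\rm GD})$. The following hold with constants $c,C>0$ depending only on $(\sigma_k)$ and $B$.*

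1. *For every target, every adaptive solution has $\Gamma(w)\le C\log\log K$.*
2. *For some target, every adaptive solution has $\Gamma(w)\ge c\log\log K$.*
3. *If the $\tilde w_k^*$ are independent uniform signs, then as $K\to\infty$, $\Gamma(w)$ converges in probability, uniformly over adaptive solutions, to*

$$\kappa=\sum_{n\text{ odd}}\frac1{n^2}\sum_{a\mid n,\ b\mid n}\frac{\mu(a)\mu(b)}{\max(a,b)}>1.15 .$$

The target in part 2 occupies frequencies in $(K/3,K]$ whose ratios are often fractions with small odd numerators and denominators. Their square waves share many harmonics, and these add up at the irrelevant frequencies.

## 6 Conclusions

For band-limited data with a rapidly decaying spectrum, adaptive methods replace the cosine expansion of the target by its square-wave expansion. This costs a fixed factor $\kappa$ in adversarial risk for random targets, and a factor of order $\log\log K$ for the worst targets.

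The analysis has several limitations. It concerns linear models, one-dimensional signals and population gradients. Training stops at a small tolerance, and the admissible step size depends on the problem. Assumption 4.1 excludes the power-law spectra of unblurred natural images, and we make no claim about them. The exponents $25$ and $12$ have not been optimized. It would be interesting to know how slowly the spectrum may decay before the square-wave law fails.

## References

- L. Balles and P. Hennig. Dissecting Adam: the sign, magnitude and variance of stochastic gradients. *ICML*, 2018.
- A. P. Calderón. Ergodic theory and translation-invariant operators. *PNAS* 59, 1968.
- P. Codecà and N. Taddia. $L^2$ expansions in series of fractional parts. *Rend. Sem. Mat. Univ. Pol. Torino* 60, 2002.
- H. Davenport. On some infinite series involving arithmetical functions. *Quart. J. Math.* 8, 1937.
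- A. DePavia, V. Charisopoulos and R. Willett. How do simple rotations affect the implicit bias of Adam? arXiv:2510.23804, 2025.
- I. S. Gál. A theorem concerning Diophantine approximations. *Nieuw Arch. Wiskunde* 23, 1949.
- S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- H. Hedenmalm, P. Lindqvist and K. Seip. A Hilbert space of Dirichlet series and systems of dilated functions in $L^2(0,1)$. *Duke Math. J.* 86, 1997.
- T. Hilberdink. An arithmetical mapping and applications to Ω-results for the Riemann zeta function. *Acta Arith.* 139, 2009.
- R. Hunt, B. Muckenhoupt and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. AMS* 176, 1973.
- J. Kim, D. Song and C. Yun. Scaling laws of SignSGD in linear regression: when does it outperform SGD? arXiv:2603.02069, 2026.
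- D. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- F. Kunstner and F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227, 2025.
- M. Lewko and M. Radziwiłł. Refinements of Gál's theorem and applications. *Adv. Math.* 305, 2017.
- A. Ma, Y. Pan and A.-m. Farahmand. Understanding the robustness difference between stochastic gradient descent and adaptive gradient methods. *TMLR*, 2023.
- C. Ma, L. Wu and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*, 2022.
- H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.
- N. Nikolski. Dilated function systems: history, status report, and completeness via free polynomials. arXiv:2612.00373, 2026.
- X. Qu, P. Huang and S. Horvath. Can Muon fine-tune Adam-pretrained models? arXiv:2605.10468, 2026.
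- T. Tieleman and G. Hinton. RMSProp. *Neural Networks for Machine Learning*, Lecture 6.5, 2012.
- B. Vasudeva, J. W. Lee, V. Sharan and M. Soltanolkotabi. The rich and the simple: on the implicit bias of Adam and SGD. arXiv:2505.24022, 2025.
- A. Wilson, R. Roelofs, M. Stern, N. Srebro and B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.
- C. Zhang, D. Zou and Y. Cao. The implicit bias of Adam on separable data. *NeurIPS*, 2024.

## A Summary of the Supplementary Material

Appendix B proves Lemma 4.3 and Theorem 4.4. Appendix C proves Theorem 5.1 and does not depend on Appendix B. Appendix D proves Theorem 5.2. Auxiliary notation is local to each appendix, and the constants $c,C$ may change from line to line.

Besides Mertens' estimates, we use two published results.

**Prime number theorem.** $\pi(x)=\operatorname{li}(x)+O(xe^{-c\sqrt{\log x}})$.

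**Majorant principle** (Montgomery, 1994, Ch. 7). For finite sums with real $\lambda_n$ and $|a_n|\le A_n$,

$$\int_{-\delta}^{\delta}\Big|\sum_n a_ne^{i\lambda_nt}\Big|^2dt\le3\int_{-\delta}^{\delta}\Big|\sum_n A_ne^{i\lambda_nt}\Big|^2dt .$$

## B Linear Regression Analysis

Along a sign flow, write

$$r_k=\tilde w_k^*-\tilde w_k,\qquad x_k=\sigma_kr_k,\qquad \ell=|x|=\sqrt{2\mathcal R_s},\qquad G=\|g\|_1,$$

where $0\le k\le K$ and $|\cdot|$ is the Euclidean norm. Since $\langle g,\dot w\rangle=G$ and $\langle g,\psi_k\rangle=\sigma_kx_k$, we have, for almost every time at which $\ell>0$,

$$\dot\ell=-G/\ell,\qquad \sigma_k|x_k|\le\sqrt2\,G,\qquad |\dot r_k|\le B.\tag{5}$$

### B.1 Proof of Lemma 4.3

By (5), $-\dot\ell\ge\min_k\sigma_k/\sqrt{2K+2}$ while $\ell>0$. So $\ell$ reaches zero in finite time. Moreover, once $\mathcal R_s\le\tau$, the remaining distance to the adaptive solution is $O(\sqrt\tau)$, uniformly over sign flows. Choose $\tau$ so that this distance is below $\gamma/2$.

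Take any sequence $(\eta,\epsilon_0)\to(0,0)$, and interpolate the iterates linearly at the times $n\eta$. Each coordinate is $B$-Lipschitz, so a subsequence converges locally uniformly to a curve $w$.

Suppose that $g_i(t)\ne0$ along this curve for some $t>0$. The gradients of the iterates satisfy $g(n-s)=g(n)+O(\eta s)$, and the averaging weights in (1) decay geometrically in $s$. Hence $m_i=g_i+o(1)$ and $v_i=g_i^2+o(1)$, uniformly near time $t$. The bias corrections tend to $1$. So the normalized update tends to $\operatorname{sign}g_i$ uniformly near $t$, and $w$ is a sign flow.

Its risk decreases strictly until it vanishes. Therefore the stopping times converge along the subsequence, and so do the stopped iterates. Since every sequence has such a subsequence, the lemma follows. ∎

### B.2 Understanding the Sampled Square Waves

Let $Q_{lk}=\langle q_k,\psi_l\rangle_\circ$ for $0\le k,l\le K$. This matrix is lower triangular, with diagonal entries $\alpha_0=1$ and $\alpha_j=\alpha$ for $j\ge1$. Apart from the $(0,0)$ entry, the only possibly nonzero entries of $Q$ and $Q^{-1}$ are

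$$Q_{nk,k}=\frac{\alpha\chi(n)}n,\qquad (Q^{-1})_{nk,k}=\frac{\mu(n)\chi(n)}{\alpha n}\qquad(n,k\ge1).$$

Put $H_j=1+\log(j+1)$. In any row, the absolute values in columns $0,\dots,j$ sum to at most $H_j$ for $Q$, and to at most $H_j/\alpha$ for $Q^{-1}$.

The grid average of a function differs from its mean by at most its total variation divided by $d$. Thus, for $k,l\le K$ and $s>0$,

$$
\begin{gathered}
|\langle q_k,\psi_l\rangle-Q_{lk}|+|\langle q_k,q_l\rangle-\langle q_k,q_l\rangle_\circ|\le CK/d,\\
d^{-1}\#\{i:|\psi_k(\theta_i)|\le s\}\le C(s+K/d).
\end{gathered}\tag{6}
$$

The square-wave coefficients of $T_Kf$ are $Q^{-1}\tilde f$, and their absolute values sum to at most $CKH_K\|f\|$. Hence

$$\big|\,\|T_Kf\|^2-\|T_Kf\|_\circ^2\,\big|\le CK^4d^{-1}\|f\|^2\qquad(f\in V_K).\tag{7}$$

Finally, a nonzero $g\in V_K$ is a polynomial of degree at most $K$ in $\cos\theta$, so it vanishes at no more than $K$ grid points. Consequently,

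$$\|\dot w-\operatorname{sign}g\|\le B\sqrt{K/d}\qquad\text{while }\ell>0.\tag{8}$$

### B.3 Learning One Frequency at a Time

In this subsection, constants depend only on $B$.

**Proposition B.1.** *There is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $h_j=\delta(j+1)^{-5}$ and $0\le j_0\le K$. Suppose that*

- *$\sigma$ is nonincreasing, and $\sigma_{k+1}\le h_k^5\sigma_k$ for $\max(j_0-1,0)\le k<K$;*
- *$d\ge\delta^{-2}(K+1)^{11}$ and $\max_k|\tilde w_k^*|\le1$;*
- *if $j_0\ge1$, then $\ell(0)\le h_{j_0-1}^3\sigma_{j_0-1}$.*

*Then every adaptive solution has the form $\sum_{j=j_0}^Kc_jq_j+E$, with $|c_j|\le3H_j$ and $\|E\|\le C\delta^{1/4}$.*

*Proof.* We divide the flow into stages, one for each frequency. We show that each stage takes almost the least possible time, and that this forces its increment to be close to a square wave.

Set $t_{j_0-1}=0$. For $j\ge j_0$, let $t_j$ be the first time $t\ge t_{j-1}$ at which $\ell\le h_j^3\sigma_j$. Define

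$$c_j=r_j(t_{j-1})/\alpha_j,\qquad E_j=w(t_j)-w(t_{j-1})-c_jq_j,$$

and put $c_j=0$ for $j<j_0$. We prove by induction that

$$|c_j|\le3H_j,\qquad \|E_j\|\le C_1H_jh_j^{1/4}.\tag{9}$$

The constants $C$ in the induction do not depend on $C_1$, and $\delta_0$ is chosen last. We will use

$$\sum_jH_jh_j^{1/4}\le C\delta^{1/4},\qquad \sqrt{K/d}\le h_K,\qquad (K+1)^3/d\le h_K.$$

Assume (9) for the stages before $j$. Write $h=h_j$ and $H=H_j$, and note that $h_{j-1}\le32h$ when $j\ge1$.

**Size of the residual.** By (6) and the induction hypothesis, for $j_0\le i\le j$ and every $l\le K$,

$$\Big|r_l(t_{i-1})-\tilde w_l^*+\sum_{k<i}Q_{lk}c_k\Big|\le CC_1\delta^{1/4}+Ch_K\le1.$$

Taking $l=i$ gives $|(Qc)_i|\le2$ for $j_0\le i\le j$. Also $(Qc)_i=0$ for $i<j_0$. Hence $|c_j|\le2H/\alpha\le3H$.

Taking $i=j$ gives $|r_l(t_{j-1})|\le2+3H^2\le5H^2$. By (5), all $|r_l|$ are therefore at most $9BH^2\le1/h$ on the interval

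$$J=[t_{j-1},\ \min(t_j,\,t_{j-1}+4H)].$$

**Speed of the stage.** Consider a time in $J$ before $t_j$, so that $\ell>h^3\sigma_j$. From (5), the bound on the residual and the decay of $\sigma$,

$$|x_{<j}|\le\frac{\sqrt{2j}\,G}{\sigma_{j-1}}\le\frac{ChG}{\sigma_j},\qquad |x_{>j}|\le\frac1h\sum_{k>j}\sigma_k\le2h\ell.\tag{10}$$

For $j=0$, the vector $x_{<j}$ is empty.

Next expand $G\ge|\langle g,q_j\rangle|$. Using (5), (6) and $Q_{kj}=0$ for $k<j$, we get

$$\alpha_j\sigma_j|x_j|\le(1+CK^2/d)\,G+\sum_{k>j}\sigma_k|x_k|\le(1+Ch)G+2h^5\sigma_j\ell.$$

Substituting these bounds into $\ell\le|x_{<j}|+|x_j|+|x_{>j}|$ yields

$$-\dot\ell=G/\ell\ge(1-Ch)\,\alpha_j\sigma_j.\tag{11}$$

**Duration of the stage.** Let $t'$ be the first time in $J$ at which $|x_{<j}|\le h\ell$, or the right endpoint of $J$ if there is none.

If $j=0$, then $t'=t_{j-1}$. Otherwise, (10) gives $-\dot\ell\ge h\sigma_{j-1}/\sqrt{2j}$ before $t'$. Since $\ell(t_{j-1})\le h_{j-1}^3\sigma_{j-1}$,

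$$t'-t_{j-1}\le C\sqrt j\,h^2\le Ch.$$

If $t'$ is not the right endpoint, then (10) and (5) give

$$(1-3h)\,\ell(t')\le\sigma_j|r_j(t')|\le\sigma_j(\alpha_j|c_j|+Ch),$$

and (11) bounds the time remaining in $J$. In both cases, the length of $J$ is at most

$$a:=|c_j|+CHh<4H.$$

In particular, $J=[t_{j-1},t_j]$.

**Shape of the increment.** Suppose that $c_j\ge0$; the other case is symmetric. Let $s=\int_J\operatorname{sign}g\,dt$. Then $|s_i|\le a$ for all $i$, and (8) gives

$$\|w(t_j)-w(t_{j-1})-s\|\le CHh.$$

Since $|r_j(t_j)|\le h^3$, it follows that $\langle s,\psi_j\rangle\ge\alpha_jc_j-CHh$.

The vector $v=aq_j-s$ satisfies $v\psi_j\ge0$ and $|v|\le8H$ in every coordinate. By (6),

$$\|v\psi_j\|_1=\langle v,\psi_j\rangle\le CHh.$$

Split the grid according to whether $|\psi_j|\le\sqrt h$. Using (6) on the first part and the last bound on the second,

$$\|v\|^2\le CH^2\sqrt h+8H\cdot\frac{CHh}{\sqrt h}\le CH^2\sqrt h.$$

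Hence $\|E_j\|\le CHh^{1/4}$. This determines $C_1$ and completes the induction.

After $t_K$, the flow reaches $\ell=0$ within time $\sqrt{2K+2}\,h_K^3\le C\delta$, by (5). Adding this last movement to $\sum_jE_j$ proves the proposition. ∎

### B.4 Proof of Theorem 4.4

Dividing the weights and time by the same constant preserves sign flows. We may therefore assume $\max_k|\tilde w_k^*|=1$.

**Part (a).** Constants may now depend on $(\sigma_k)$. Take $\delta=\delta_0$. By Assumption 4.1, some $j_0\ge1$ independent of $K$ satisfies the decay condition of Proposition B.1. For large $K$ we have $K\ge j_0$, and $d\ge K^{12}$ implies the condition on $d$.

We first show that $\ell$ reaches $\lambda=h_{j_0-1}^3\sigma_{j_0-1}$ within a time independent of $K$. Choose $n\ge1$ with $\sum_{k\ge n}\sigma_k^2\le\lambda^2/2$, and let $u$ be the part of $w^*$ with frequencies below $n$. Then $\mathcal R_s(u)\le\lambda^2/4$ and $|u_i|\le2n$. By convexity,

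$$D(t):=\mathcal R_s(w(t))-\mathcal R_s(u)\le\langle g,u-w(t)\rangle\le(2n+Bt)\,G.$$

Since $\dot D=-G$, we obtain

$$D(t)\le\Big(1+\frac{Bt}{2n}\Big)^{-1/B}\cdot\frac12\sum_{k\ge0}\sigma_k^2.$$

So the first time $t_*$ with $\ell\le\lambda$ is at most $C$.

Put $b=1+Bt_*$. The curve $(w(t_*+bt)-w(t_*))/b$ is a sign flow for the target with coefficients $r_k(t_*)/b$, and Proposition B.1 applies to it. Since $\|w(t_*)\|\le Bt_*$, the original adaptive solution has the form

$$w=\sum_jc_jq_j+E,\qquad |c_j|\le CH_j,\qquad \|E\|\le C.$$

Now $\langle w,\psi_l\rangle=\tilde w_l^*$ for $l\le K$. By (6), this means $Qc=\tilde w^*-\tilde e$ for some $e\in V_K$ with $\|e\|\le\|E\|+CK^4/d$. Thus $\sum_jc_jq_j=T_K(w^*-e)$, and (7) gives

$$\|w-T_Kw^*\|=\|E-T_Ke\|\le C(1+\|T_K\|)\big(\|E\|+K^4/d\big).\tag{12}$$

Theorem 5.1 completes part (a).

**Part (b).** For any fixed $\delta\le\delta_0$, Proposition B.1 eventually applies with $j_0=0$. Then (12) holds with $\|E\|\le C\delta^{1/4}$ and with constants depending only on $B$. Let $\delta\to0$. ∎

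## C The Norm of the Square-Wave Expansion

All constants in this appendix are absolute. Since $1\le\|T_K\|<\infty$, we may assume that $K$ is large. Frequency zero splits off orthogonally, so we discard it and identify functions with their cosine coefficients in $\ell^2(\mathbb N)$.

Let $S$ be Dirichlet convolution with $\chi(n)/n$, and let $P$ be restriction to $n\le K$. Then (3) reads $T_K=SPS^{-1}$.

### C.1 Removing the Large Primes

Following Lewko & Radziwiłł (2017), we separate the primes at a power of $\log K$. Put $y=(\log K)^2$ and $L=\log y$. Factor $S=S_2S_1$, where $S_1$ uses the integers whose prime factors are all at most $y$, and $S_2$ uses those whose prime factors all exceed $y$.

**Lemma C.1.** $\|T_K\|\le C\|S_1PS_1^{-1}\|$.

*Proof.* Let $\rho(m)=\prod_{p\mid m,\,p>y}(1-p^{-1/2})^{-1}$. By Cauchy–Schwarz,

$$|(S_2^{\pm1}b)(m)|^2\le\rho(m)\sum_{nk=m}n^{-3/2}|b(k)|^2.$$

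We have $\rho(nk)\le\rho(n)\rho(k)$. Also $\rho(n)$ is at most the number of divisors of $n$, so $\sum_n\rho(n)n^{-3/2}\le C$.

If $k$ has at most $\log K$ prime factors above $y$, then $\rho(k)\le(1-1/\log K)^{-\log K}\le4$. Therefore $\|S_2^{\pm1}b\|\le C\|b\|$ for every $b$ supported on such integers.

Now write $T_Kf=S_2(S_1PS_1^{-1})S_2^{-1}f$. Both $f$ and every vector in the range of $S_1P$ have the required support. ∎

### C.2 Peaks and Troughs of the Euler Product

We use the Bohr lift (see Hedenmalm et al., 1997). It sends the basis vector indexed by $n=\prod p^{\nu_p}$ to the monomial $\prod z_p^{\nu_p}$ on the infinite torus, and it is an isometry into $L^2$ of Haar measure. Under this map, $S_1$ is multiplication by

$$F(z)=\prod_{p\le y}\Big(1-\frac{\chi(p)z_p}p\Big)^{-1}.$$

Write $z^t=(z_pp^{it})_p$. Let $[f]_\delta(z)$ be the average of $f(z^t)$ over $|t|\le\delta$. The next lemma bounds the $A_2$ product of Hunt et al. (1973) separately at each scale.

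**Lemma C.2.** *Uniformly in $z$,*

$$[|F|^2]_\delta\,[|F|^{-2}]_\delta\le\begin{cases}C\delta L,&1/L\le\delta\le1,\\ C\log^8(2\delta)\,(1+L/\delta),&\delta>1.\end{cases}$$

*For $\delta>1$, we also have $[|F|^{\pm2}]_\delta\le C\log^4(2\delta)\,(1+L/\delta)$.*

*Proof.* We have $\log|F(z^t)|=\operatorname{Re}\sum_pa_pp^{-1+it}+O(1)$, where $|a_p|\le1$ and $a_p=0$ for $p>y$.

Let $U=1/\delta$ if $\delta\le1$. If $\delta>1$, let $U=C_0\log^2(2\delta)$ with $C_0$ large. Split the real part of the sum as $\sum_{j\ge0}\varphi_j(t)$. Here $\varphi_0$ contains the primes with $\log p\le U$, and for $j\ge1$, $\varphi_j$ contains those with $Ue^{j-1}<\log p\le Ue^j$. The blocks with $j>N:=\max(0,\lceil\log(L/U)\rceil)$ vanish.

Partial summation in the prime number theorem gives, for $v>u\ge U$ and $|h|\le2\delta$,

$$\sum_{u<\log p\le v}p^{-1+ih}=\int_u^ve^{ih\xi}\,\frac{d\xi}\xi+O\Big(\frac1{u\max(1,\delta)}\Big).\tag{13}$$

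Indeed, the error is $O((1+|h|)e^{-c\sqrt u})$, and the choice of $U$ absorbs the factor $1+|h|$.

**One point.** Taking $h=0$ in (13), for integers $0\le a\le b$,

$$\sum_{a<j\le b}|\varphi_j(t)|\le b-a+C.\tag{14}$$

**Two points.** The arithmetic–geometric mean inequality gives $|1-e^{i\xi}|\le\sqrt2-(\cos\xi)/\sqrt2$. Also $\int_u^v\cos(h\xi)\,d\xi/\xi\ge-C$, because the integrand is positive where $|h|\xi\le1$, and its integral over any interval beyond that is bounded. So (13) with $h=t-s$ shows that, for $|s|,|t|\le\delta$,

$$\sum_{1\le j\le a}|\varphi_j(t)-\varphi_j(s)|\le\sqrt2\,a+C.\tag{15}$$

**Late blocks are rarely large.** Let $t$ be uniform on $[-\delta,\delta]$, and put $\beta=1/(\delta U)\le1$. For $j\ge1$ and $u=Ue^{j-1}$, the majorant principle, (13) and Plancherel's theorem give

$$\mathbb E\,\varphi_j(t)^2\le\frac C\delta\int_u^{eu}\frac{d\xi}{\xi^2}+\frac C{u^2\max(1,\delta)^2}\le C\beta e^{-j}.$$

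Let $\nu(t)\le N$ be the least $a\ge0$ with $\sum_{j>a}|\varphi_j(t)|\le1$. By Minkowski's and Markov's inequalities,

$$\mathbb P(\nu(t)=a)\le\mathbb P\Big(\sum_{j\ge a}|\varphi_j(t)|>1\Big)\le C\beta e^{-a}\qquad(a\ge1).\tag{16}$$

**Summation.** Let $\varphi=\sum_{j\ge1}\varphi_j$, and let $s$ be an independent copy of $t$. Suppose that the smaller of $\nu(s),\nu(t)$ is $a$ and the larger is $b$. Then (14) and (15) give

$$|\varphi(t)-\varphi(s)|\le\sqrt2\,a+(b-a)+C.$$

For $b\ge1$, this event has probability at most $C\beta e^{-a-b}$ by (16). Since $2\sqrt2<3$,

$$\mathbb E\,e^{2\varphi(t)-2\varphi(s)}\le C+C\beta\sum_{b=1}^Ne^b\sum_{a=0}^be^{(2\sqrt2-3)a}\le C\Big(1+\frac{\beta L}U\Big).$$

By (14) and (16), the same final bound holds for $\mathbb E\,e^{2|\varphi(t)|}$.

It remains to restore $\varphi_0$. If $\delta\le1$, then $\beta L/U=\delta L$ and

$$|\varphi_0(t)-\varphi_0(s)|\le2\delta\sum_{\log p\le U}\frac{\log p}p\le C.$$

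If $\delta>1$, then $\beta L/U\le L/\delta$ and $|\varphi_0|\le\log U+C$. This costs a factor $CU^4$ in the product and $CU^2$ in a single average. ∎

### C.3 The Upper Bound in Theorem 5.1

Let $(\mathcal U_hf)(z)=f(z^h)$. On $\ell^2(\mathbb N)$ this operator is diagonal, with entries $n^{ih}$. The following lemma uses the transference argument of Calderón (1968).

**Lemma C.3.** *Let $W=\int_{-\delta}^\delta\vartheta(h)\,\mathcal U_h\,dh$ with $|\vartheta|\le1/\delta$. For continuous functions $a,b$ on the torus,*

$$\|aWb\|^2\le32\sup_z\,[|a|^2]_{2\delta}\,[|b|^2]_{2\delta}.$$

*Proof.* For $|t|\le\delta$, Cauchy–Schwarz gives

$$|(Wbf)(z^t)|^2\le16\,[|b|^2]_{2\delta}(z)\,[|f|^2]_{2\delta}(z).$$

Multiply by $|a(z^t)|^2$, average over $|t|\le\delta$, and integrate over $z$. Haar measure is invariant under $z\mapsto z^t$, so the claim follows. ∎

Put $K'=K+\frac12$ and $x_n=\log(n/K')$. Then $I-2P$ is diagonal with entries $\operatorname{sign}x_n$.

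Fix a smooth even function $\omega$ with $0\le\omega\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Let

$$\Phi(x)=\frac1\pi\int\omega(h)\,\frac{\sin hx}h\,dh .$$

The derivative of $\Phi$ is a Schwartz function, and $\Phi(\pm\infty)=\pm1$. Hence $|\Phi(x)-\operatorname{sign}x|\le C(1+|x|)^{-2}$. Write $I-2P=A+R$, where

$$A=\operatorname{diag}\Phi(Lx_n)=\frac1{\pi i}\,\mathrm{p.v.}\!\int\omega(h/L)\,K'^{-ih}\,\mathcal U_h\,\frac{dh}h.$$

We bound the conjugate by $F$ of each part.

**The part of $A$ with $|h|\le1/L$.** Call this part $A_0$. It is diagonal with entries $\frac2\pi\int_0^{x_n/L}\frac{\sin u}u\,du$, so $\|A_0\|\le C$. Moreover,

$$\Big|\frac d{dh}\log F(z^h)\Big|\le\sum_{p\le y}\frac{\log p}{p-1}\le CL.$$

Thus $\|F\mathcal U_hF^{-1}-\mathcal U_h\|\le CL|h|$ in this range. Integrating gives $\|FA_0F^{-1}\|\le C$.

**The rest of $A$.** Split the remaining range into pieces $\delta/2<|h|\le\delta$, where $\delta=2^j/L<2L$ and $j\ge1$. Apply Lemmas C.2 and C.3 to each piece. After conjugation by $F$, its norm is at most $C\sqrt{\delta L}$ if $2\delta\le1$, and at most $C\log^4(4\delta)\sqrt{L/\delta}$ otherwise. Both dyadic sums are $O(\sqrt L)$.

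**The remainder $R$.** For $j\in\mathbb Z$, let $R_j$ be the restriction of $R$ to the indices with $Lx_n\in[j,j+1)$. Then $\|R_j\|\le C(1+|j|)^{-2}$. The operator

$$W_j=\frac1{2L}\int_{-L}^Le^{-ihj/L}K'^{-ih}\,\mathcal U_h\,dh$$

is diagonal with entries $\sin(Lx_n-j)/(Lx_n-j)$, which are at least $\sin1$ on these indices. Hence $R_j=W_jR_j'W_j$ for a diagonal operator with $\|R_j'\|\le C(1+|j|)^{-2}$.

Lemma C.3 and the last assertion of Lemma C.2 bound both $\|FW_j\|$ and $\|W_jF^{-1}\|$ by $C\log^2L$. Summing over $j$ gives $\|FRF^{-1}\|\le C\log^4L\le C\sqrt L$.

Together, these estimates give $\|S_1PS_1^{-1}\|\le C\sqrt L$. Since $L=2\log\log K$, Lemma C.1 proves the upper bound. ∎

### C.4 The Lower Bound in Theorem 5.1

We restrict the divisor sets of Gál (1949) to a single octave. In this subsection, put

$$y=\sqrt{\log K},\qquad r=\lceil4\log y\rceil,\qquad N=\prod_{3\le p\le y}p^r.$$

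Then $\log N=o(\log K)$, so $N\le K/6$. Let $\mathcal D$ be the set of divisors of $N$.

Let $\mathcal P$ be the set of coprime odd pairs $(a,b)$ with $b\le a\le\min(y,\sqrt2\,b)$. Coprime odd pairs have positive density in this sector. Summing over dyadic ranges of $b$ therefore gives

$$\sum_{(a,b)\in\mathcal P}\frac1{ab}\ge c\log y.$$

Fix $(a,b)\in\mathcal P$. For a uniform $k\in\mathcal D$, each prime exponent is uniform on $\{0,\dots,r\}$. The product $ab$ has at most $2\log y$ prime factors, counted with multiplicity. So $l=ka/b$ belongs to $\mathcal D$ with probability at least $1/2$. In that case $\gcd(k,l)^2/(kl)=1/(ab)$.

Partition $\mathcal D$ by the intervals $(2^{j+u},2^{j+1+u}]$, $j\in\mathbb Z$, with $u$ uniform on $[0,1)$. Each pair $k,l$ as above lies in one interval with probability at least $1/2$. By averaging, some nonempty part $\mathcal E\subset(Z,2Z]$ satisfies

$$\sum_{k,l\in\mathcal E}\frac{\gcd(k,l)^2}{kl}\ge c\,|\mathcal E|\log\log K.\tag{17}$$

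Let $m=\lfloor K/(2Z)\rfloor$. Since $Z<N\le K/6$, we have $m\mathcal E\subset(K/3,K]$. Define

$$f=\sum_{k\in\mathcal E}\chi(k)\,\psi_{mk}.$$

By (3), $T_K\psi_{mk}=q_{mk}/\alpha$ for these frequencies. If $l/k=a/b$ in lowest terms, then (2) gives

$$\langle q_{mk},q_{ml}\rangle_\circ=\frac{\chi(ab)}{ab}=\chi(k)\chi(l)\,\frac{\gcd(k,l)^2}{kl}.$$

So $\alpha^2\|T_Kf\|_\circ^2$ equals the left side of (17), while $\|f\|_\circ^2=|\mathcal E|$. ∎

## D Derivation of the Adversarial Risk Ratio

By (4), $\Gamma(w)=\|w\|^2/\|w^*\|^2$. By (7) and $d\ge K^{12}$, the norms $\|T_Kw^*\|$ and $\|T_Kw^*\|_\circ$ differ by $o(\|w^*\|)$.

**Part 1.** This follows from Theorems 4.4(a) and 5.1, because $\max_k|\tilde w_k^*|\le\|w^*\|$.

**Part 2.** Take $w^*=f$ from Appendix C.4. Every term in (17) is at most $1$, so $|\mathcal E|\ge c\log\log K\to\infty$. By Theorem 4.4(a),

$$\|w\|\ge\big(c\sqrt{|\mathcal E|}-C\big)\sqrt{\log\log K}.$$

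Since $\|w^*\|^2=|\mathcal E|$, the claim follows for large $K$.

**Part 3.** Here $\|w^*\|^2=K+1$. Theorem 4.4(a) gives $\|w-T_Kw^*\|=o(\|w^*\|)$, uniformly over targets and adaptive solutions. It therefore suffices to study the quadratic form $\|T_Kw^*\|_\circ^2$.

Its matrix is $A=T_K^*T_K$, and its mean is $\operatorname{tr}A$. By (3),

$$\frac{\operatorname{tr}A}K=\frac1K+\sum_{n\text{ odd}}\frac1{n^2}\cdot\frac1K\sum_{k=1}^KM(n,K/k)^2\ \longrightarrow\ \sum_{n\text{ odd}}\frac1{n^2}\int_0^1M(n,1/u)^2\,du=\kappa.$$

The convergence is dominated, because $|M(n,x)|$ is at most the number of divisors of $n$. The last equality follows by expanding the square.

The variance of the form is

$$2\sum_{k\ne l}A_{kl}^2\le2\|A\|\operatorname{tr}A=O(K\log\log K).$$

Chebyshev's inequality now gives convergence in probability.

Finally, all the integrals above are nonnegative. They equal $1$ for $n=1$, $1-1/p$ when $n$ is a power of a prime $p$, and $4/5$ for $n=15$. The terms with $n\le17$ already sum to more than $1.15$. ∎
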